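# Prescribing the Adversarial Robustness of Maximum-Margin Linear CNNs Across Kernel Sizes and Depths

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a single-channel linear convolutional network (CNN) with $L$ circular convolutional layers and $m$ weights per kernel. Boland and Pinson proved that the squared $\ell_2$ robustness of its maximum-margin predictor is within a factor $m^L$ of optimal. Supported by experiments, they concluded that robustness decreases with kernel size and depth. We ask which dependence on the architecture can occur on one dataset. For global maximum-margin predictors, and kernel sizes above a threshold depending only on $\delta$, every finite table of loss factors between $(1+\delta)^L$ and $\big(m/((1+\delta)e\log m)\big)^L$ is realized to arbitrary accuracy by a single dataset. This holds for signals and for images. For one-dimensional signals we prove a matching obstruction: the largest loss per layer that can be sustained over arbitrarily many depths is asymptotic to $m/(e\log m)$, rather than $m$. We also give versions for small kernels, and an example with one convolutional layer in which the robustness reached by gradient flow oscillates with the kernel size.

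## 1. Introduction

Linear networks of different architectures express the same classifiers, but margin maximization in parameter space selects different ones. They therefore isolate the effect of architecture on adversarial robustness [5]. Boland and Pinson [1] bounded this effect for linear CNNs of arbitrary depth and kernel size. Their lower bound on robustness decreases in both parameters, as does the robustness they measure on two image datasets. The bound, however, concerns one architecture at a time, whereas a trend is a statement about several architectures on the same data.

We study how far the bound can be strengthened into such a statement. There are three contributions: (1) We show that, for sufficiently large kernels, the robustness of the global maximum-margin predictors can be prescribed independently for finitely many pairs of kernel size and depth. At bounded depth, the available range is that of [1] up to constant factors; (2) For one-dimensional inputs and large kernels, we prove an inequality that couples different depths. On logarithmic average over depth, it improves the bound of [1] on squared robustness by a factor asymptotic to $e\log m$ per layer. Our construction shows that this factor is optimal, including its constant; and (3) We give explicit ranges for small kernels, and a one-sample dataset on which gradient flow itself is non-monotone in the kernel size.

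The closest result is the bound of [1], which extends the one-layer regularizer bounds of Dai et al. [3] and Jagadeesan et al. [9]. The form of our question is borrowed from Greenbaum et al. [7], who prescribe convergence curves of GMRES, and Chen et al. [2], who prescribe ascents and descents of generalization curves. We know of no earlier result of this kind for robustness across architectures. Appendix A gives further context and credits.

## 2. Preliminary

**Definition 1 (Linear CNN)** *Let $d\in\{1,2\}$. Inputs are real arrays indexed by $\mathbb Z_n^d$. A kernel of size $s\le n$ is a real array indexed by $\{0,\dots,s-1\}^d$. It has $m=s^d$ weights and acts by $(k\circledast x)_i=\sum_j k_jx_{i+j}$. The architecture $(s,L)$, with $L\ge1$, computes*
$$f(x)=\big\langle w,\;k_L\circledast(\cdots\circledast(k_1\circledast x))\big\rangle=\langle\beta,x\rangle .$$

We omit the constant normalization of $\circledast$ used in [1], which does not affect the minimizers below.

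Write $\hat u(\omega)=\sum_j u_je^{-ij\cdot\omega}$ for $\omega$ in the torus $(-\pi,\pi]^d$. Let $\mathbb E$ be the average over the torus, and $\mathbb E_n$ the average over the grid $\Omega_n=(2\pi/n)\mathbb Z_n^d$. Then $\|\beta\|^2=\mathbb E_n|\hat\beta|^2$, and $\hat\beta=\hat w\prod_l\hat k_l$ on $\Omega_n$. Let
$$P_s=\{|\hat k|^2: k\text{ has size }s,\ \|k\|_2=1\}.$$
Every $p\in P_s$ is even, satisfies $0\le p\le m$, and has $\mathbb Ep=\mathbb E_np=1$.

By [1, Lemma 13], the least squared parameter norm that realizes $\beta$ is $(L+1)Q_{s,L}(\beta)^{1/(L+1)}$, where
$$Q_{s,L}(\beta)=\min_{p_1,\dots,p_L\in P_s}\mathbb E_n\frac{|\hat\beta|^2}{p_1\cdots p_L},\tag{1}$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. This function is 2-homogeneous, and it is lower semicontinuous because $P_s$ is compact. With $Q_{s,0}(\beta)=\|\beta\|^2$, we have
$$Q_{s,L}/m\le Q_{s,L+1}\le Q_{s,L}.\tag{2}$$

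**Definition 2 (Robustness loss)** *For a finite linearly separable dataset, let $\mathcal F=\{\beta: y^{(i)}\langle\beta,x^{(i)}\rangle\ge1\text{ for all }i\}$. A maximum-margin predictor $\beta_{s,L}$ is a global minimizer of $Q_{s,L}$ on $\mathcal F$. Its robustness, the $\ell_2$ distance from the data to its decision boundary, is $1/\|\beta_{s,L}\|$. Its robustness loss is the squared ratio of the best linear robustness to its own:*
$$\rho(s,L)=\frac{\|\beta_{s,L}\|^2}{\min_{\beta\in\mathcal F}\|\beta\|^2}.$$

**Theorem 3 (Boland and Pinson [1, Theorem 6])** *On every separable dataset, $1\le\rho(s,L)\le m^L$.*

The proof in [1] uses global minimality, and we study the same predictors. In general, gradient methods are only known to reach stationary points of the margin problem [8, 11], which need not be optimal [13]. Only Proposition 12 below makes a claim about training dynamics.

**Definition 4 (Attainable table)** *Let $\mathcal A$ be a finite set of architectures. A table $(r_A)_{A\in\mathcal A}$ is attainable if, for every tolerance, there are an input size $n$ and a finite separable dataset on which every maximum-margin predictor of every $A\in\mathcal A$ has loss within that tolerance of $r_A$.*

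Limits of attainable tables are attainable.

## 3. Robustness Across Architectures on a Single Dataset

We first choose the predictors and then build a dataset that selects them. For a function $b\ge0$ of the frequency, put
$$\Phi_L(b)=\big(\mathbb E\,b^{2/(L+1)}\big)^{(L+1)/2}.$$

**Lemma 5 (Prescribing the predictors)** *Let $\mathcal A$ be finite. Choose a number $a_L>0$ for each depth in $\mathcal A$. For each $A=(s,L)\in\mathcal A$, choose $p_A\in P_s$ and put $b_A=a_Lp_A^{(L+1)/2}$. Let $b_0\ge0$ be even and Riemann integrable. Suppose that, for each depth $L$ in $\mathcal A$,*
$$\Phi_L(b_0)\ge a_L,\qquad \Phi_L(b_B)>a_L\quad\text{for all }B\in\mathcal A\text{ of depth other than }L.\tag{3}$$
*Let $\gamma$ be the minimum of $\mathbb Eb^2$ over the convex hull of $b_0$ and the $b_A$. Then the table $(\mathbb Eb_A^2/\gamma)_{A\in\mathcal A}$ is attainable.*

*If all architectures have the same kernel size $s$, the statement also holds with $\mathbb E_s$ in place of $\mathbb E$ throughout, and then $n=s$.*

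Condition (3) is conveniently expressed through the Rényi divergences from the uniform density,
$$D_\alpha(p)=\frac{\log\mathbb Ep^\alpha}{\alpha-1},\qquad D_1(p)=\mathbb E[p\log p].$$
These are nondecreasing in $\alpha>0$, and strictly increasing unless $p$ is constant on $\{p>0\}$. If $a_L=e^{-\lambda L/2}$ and $b=a_Lp^{(L+1)/2}$, direct substitution gives
$$2\log\frac{\Phi_{L'}(b)}{a_{L'}}=(L-L')\Big(D_{\frac{L+1}{L'+1}}(p)-\lambda\Big),\qquad \log\mathbb Eb^2=L\big(D_{L+1}(p)-\lambda\big).\tag{4}$$
Compatibility between depths thus constrains only the divergences of order near 1, while the loss is governed by order $L+1$. Varying the latter while controlling the former yields our main construction.

**Theorem 6 (Attainable robustness tables)** *Let $d\in\{1,2\}$ and $C=6000$. For every $\delta\in(0,1)$ there is $s_0$ with the following property. For every finite set of architectures with kernel sizes at least $s_0$ and arbitrary depths, every table satisfying*
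$$(1+\delta)^L\;\le\; r_{s,L}\;\le\;\left(\frac{m}{\min\{CL,\ (1+\delta)e\log m\}}\right)^{L},\qquad m=s^d,\tag{5}$$
*is attainable.*

At bounded depth and large kernel size, Theorem 3 is therefore the only constraint on the whole table, up to constant factors. In particular, every ranking of such architectures by robustness occurs on some dataset.

At large depth, (5) falls short of $m^L$ by a factor of about $(e\log m)^L$. In one dimension this gap is unavoidable. The reason is that a predictor whose norm is large compared with its cost becomes cheaper when a layer is added.

**Lemma 7 (Effect of one more layer)** *Let $d=1$. For every $\xi>0$ there is $s_0$ such that, for all $n\ge s\ge s_0$, $L\ge1$ and $\beta\ne0$,*
$$\left(\frac{\|\beta\|^2}{Q_{s,L}(\beta)}\right)^{\frac1{L+1}}\le(1+\xi)\frac{s}{\log s}\left(\log\frac{Q_{s,L}(\beta)}{Q_{s,L+1}(\beta)}+\xi\right).$$

A large loss at one depth therefore lowers the optimal cost at all later depths, which limits the later losses. Summing this effect gives an inequality reminiscent of Carleman's.

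**Theorem 8 (Improved bound on average over depth)** *Let $d=1$. For every $\delta\in(0,1)$ there is $s_0$ such that, for all $n\ge s\ge s_0$, every separable dataset, every choice of maximum-margin predictors and every $M\ge1$,*
$$\sum_{L=1}^M\frac{\rho(s,L)^{1/(L+1)}}{L+1}\;\le\;(1+\delta)\,\frac{s}{e\log s}\,\log M+2s.\tag{6}$$

Theorem 3 alone gives $s$ as the coefficient of $\log M$. Theorems 6 and 8 together identify the correct rate.

**Corollary 9 (Sharp rate)** *Let $d=1$. Let $\kappa(s)$ be the supremum of the numbers $\kappa$ such that, for every $M$, some dataset has $\rho(s,L)\ge\kappa^L$ for all $L\le M$. Then*
$$\kappa(s)=(1+o(1))\,\frac{s}{e\log s}\qquad(s\to\infty).$$

The lower bound follows from the upper end of (5). For the upper bound, divide (6) by $\log M$ and let $M\to\infty$.

## 4. Examples

The results above require large kernels. The following exact examples show that independent prescription and non-monotonicity also occur at practical sizes. Let $F_s\in P_s$ be the Fejér kernel, which is $|\hat k|^2$ for the constant unit kernel.

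**Proposition 10 (Fixed depth, all kernel sizes)** *Fix $d\in\{1,2\}$, $L\ge1$ and $S\ge2$. Every table with $1\le r_{s,L}\le\mathbb EF_s^{L+1}$ for $2\le s\le S$ is attainable. The upper limit is at least $m^L/(20(L+1))$, and for $L=1$ it equals $\big(\frac{2s^2+1}{3s}\big)^d$. For a single architecture, the value $m^L$ itself is attainable.*

The last assertion shows that the improvement in Theorem 8 cannot hold at any one prescribed depth.

**Proposition 11 ($3\times3$ kernels, varying depth)** *Let $d=2$ and $M\ge2$. Every table with $1\le r_{3,L}\le\frac12(5/2)^L$ for $2\le L\le M$ is attainable.*

For instance, one dataset can make all even depths up to $M$ nearly optimally robust and all odd depths from 3 to $M$ exponentially fragile.

**Proposition 12 (Oscillation under gradient flow)** *Let $d\in\{1,2\}$, $L=1$, and let $\ell\ge2$ divide $n$. Take one positive sample $x=\mathbf 1_{\ell\mathbb Z_n^d}+\xi$ with $\xi>0$, a grid of dots on a faint background. For each $s\le n$ and almost every initialization, gradient flow on the exponential loss converges in direction to the maximum-margin predictor. As $\xi\to0$,*
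$$\rho(s,1)\to\ell^d\ \text{ if }s\equiv0\pmod\ell,\qquad \rho(s,1)\to1\ \text{ if }s\equiv1\pmod\ell .$$

Thus, when $n>\ell$, kernel size $\ell$ reaches the worst robustness allowed by Theorem 3, and kernel size $\ell+1$ reaches the best.

## 5. Conclusion

The decreasing trend observed in [1] must come from properties of the data, since margin maximization alone permits almost any dependence on kernel size and depth. For one-dimensional inputs and large kernels, the bound on the loss improves by a factor $e\log s$ per layer on average over depth, and asymptotically by no more. Our datasets are worst-case constructions, and outside Proposition 12 we do not bound their size. We leave open whether Theorem 8 extends to images, and which tables gradient descent realizes from random initialization.

## Appendix A. Additional related work

**Implicit bias of linear CNNs.** Gunasekar et al. [8] identified the Fourier $\ell_{2/(L+1)}$ quasi-norm, our $\Phi_L$, as the regularizer induced by full-width kernels. Lemma 13 is this bound together with its equality case for smaller kernels. The convexity of $P_s$ in one dimension underlies the channel-independence theorem of Jagadeesan et al. [9]. Yun et al. [14] showed that two-layer linear networks trained on one sample align with top singular vectors, which is the mechanism behind Proposition 12.

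**Architecture and robustness.** Faghri et al. [5] relate the architecture to the norm in which the learned classifier is optimally robust. Singla et al. [12] show that the margin of a shift-invariant linear classifier depends only on the mean of the image, and illustrate this with a dot on a grey background. The fragile kernel sizes in Proposition 12 fail for the same reason. Daniely and Mehalel [4] study adversarial examples of random CNNs, rather than those selected by margin maximization.

## Appendix B. Additional Lemmas

**Lemma 13 (Comparison with full-width kernels)** *With $\Phi_L$ computed using $\mathbb E_n$, we have $Q_{s,L}(\beta)\ge\Phi_L(|\hat\beta|)^2$. For $\beta\neq0$, equality holds if and only if $|\hat\beta|^{2/(L+1)}$ agrees on $\Omega_n$ with a multiple of an element of $P_s$.*

**Lemma 14 (Fejér kernel)** *Let $d\in\{1,2\}$ and $s\ge2$.*

1. *$\mathbb EF_s^{L+1}\ge m^L/(20(L+1))$.*
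2. *$F_s\ge m/2$ on the cube $\|\omega\|_\infty\le1/s$, which has measure at least $1/(10m)$.*
3. *$F_s\le5$ wherever $|\omega_1|\ge1$.*
4. *$D_1(F_s)\le\log m$, and $D_1(F_s)\to\infty$ as $s\to\infty$.*

We also use three classical facts.

**Fejér–Riesz.** For $d=1$, $P_s$ is the set of all even nonnegative trigonometric polynomials of degree less than $s$ and mean 1. In particular, it is convex.

**Poincaré–Miranda** [10]. If $G:[0,1]^N\to\mathbb R^N$ is continuous, with $G_i\le r_i$ on the face $t_i=0$ and $G_i\ge r_i$ on the face $t_i=1$, then $G(t)=r$ for some $t$.

**Crossing a rectangle.** Let $X,Y$ be disjoint closed subsets of a rectangle, with $X$ missing the right side and $Y$ missing the left side. Then some path from bottom to top avoids $X\cup Y$. Indeed, on a sufficiently fine Hex board, the cells meeting $X\cup Y$ cannot join left to right. By the Hex theorem [6], the other cells join bottom to top.

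## Appendix C. Proofs of Lemmas and Theorems

### C.1. Proof of Lemma 13

Take optimal $p_l$ in (1) and put $g=|\hat\beta|^2/\prod_lp_l$. Hölder's inequality gives
$$\mathbb E_n|\hat\beta|^{2/(L+1)}=\mathbb E_n(gp_1\cdots p_L)^{1/(L+1)}\le(\mathbb E_ng)^{1/(L+1)}.$$
Equality forces $g/\mathbb E_ng=p_1=\dots=p_L$ on $\Omega_n$. Conversely, if $|\hat\beta|^{2/(L+1)}$ is a multiple of $p\in P_s$, taking every $p_l=p$ gives equality. □

### C.2. Proof of Lemma 14

We have $F_s=\phi_s^2$, where
$$\phi_s(\omega)=m^{-1/2}\prod_{i=1}^d\frac{\sin(s\omega_i/2)}{\sin(\omega_i/2)}.$$
Each quotient is a sum of $s$ terms $\cos(j\omega_i)$ with $|j|\le s/2$, so it is at least $s(1-s^2\omega_i^2/8)$. For $\tau\ge1$, on the cube $\|\omega\|_\infty\le1/(s\sqrt\tau)$ we get
$$F_s^\tau\ge m^\tau\big(1-\tfrac1{8\tau}\big)^{4\tau}\ge m^\tau/2.$$
This cube has measure $(\pi s\sqrt\tau)^{-d}\ge1/(10m\tau)$. Taking $\tau=L+1$ and $\tau=1$ proves items 1 and 2.

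If $|\omega_1|\ge1$, then $F_s\le s^{d-2}/\sin^2(1/2)\le5$. Finally, $F_s\le m$ gives $D_1(F_s)\le\log m$, and item 2 gives $D_1(F_s)\ge\frac1{20}\log(m/2)-1/e$. □

### C.3. Proof of Lemma 5

**Reductions.** The proposed table depends continuously on the Gram matrix of $b_0$ and the $b_A$, and attainable tables form a closed set. We may therefore make three arbitrarily small changes.

First, multiply $b_0$ by a number slightly above 1, so that all inequalities in (3) are strict.

Second, perturb each $p_A$ within $P_s$ so that its Fourier coefficient at $(s-1)e_1$ is nonzero. This is possible because that coefficient is a nonzero quadratic form in the kernel.

Third, replace $\mathbb E$ by $\mathbb E_n$ for a large $n$, at least twice the largest kernel size. Riemann sums converge, so the strict inequalities persist. The identity $\Phi_L(b_B)=a_L$ for $B$ of depth $L$ remains exact.

In the variant with a single kernel size, we make only the first change and take $n=s$. From now on, we identify real even functions on $\Omega_n$ with the real predictors that have them as Fourier transforms.

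**A polytope that selects the predictors.** Write $s_B$ for the kernel size of $B$. For $t\in(0,1)$, put $c_B=1+t^{s_B}$ and $c_0=1$, and let
$$K_t=\operatorname{conv}\{c_Bb_B:B\in\mathcal A\cup\{0\}\}.$$
Fix $A=(s,L)$. We claim that all minimizers of $Q_A$ on $K_t$ tend to $b_A$ as $t\to0$.

Let $b^t=\sum_B\lambda_B^tc_Bb_B$ be a minimizer. Since $2/(L+1)\le1$, the functional $\Phi_L$ is concave and 1-homogeneous on nonnegative functions. Lemma 13 gives
$$a_L(1+t^s)=Q_A(c_Ab_A)^{1/2}\ge Q_A(b^t)^{1/2}\ge\Phi_L(b^t)\ge\sum_B\lambda^t_Bc_B\Phi_L(b_B).$$
Every $\Phi_L(b_B)$ is at least $a_L$, so $\sum_{B\in\mathcal A}\lambda_B^tt^{s_B}\le t^s$. Hence $\lambda^t_B\le t$ whenever $s_B<s$.

Let $\lambda$ be a limit point of $\lambda^t$ as $t\to0$, and put $b=\sum_B\lambda_Bb_B$. By lower semicontinuity,
$$a_L\ge Q_A(b)^{1/2}\ge\Phi_L(b)\ge\sum_B\lambda_B\Phi_L(b_B)\ge a_L,$$
so equality holds throughout. Thus $\lambda$ is supported on architectures of depth $L$ with $s_B\ge s$. With a single kernel size, this proves the claim.

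In general, we also have
$$(b/a_L)^{2/(L+1)}=\sum_B\lambda_Bp_B\quad\text{on }\Omega_n.$$
For $L=1$ this is immediate. For $L\ge2$, strict concavity of $u\mapsto u^{2/(L+1)}$ forces all $b_B$ with $\lambda_B>0$ to coincide, and the identity follows.

By the equality case of Lemma 13, $\sum_B\lambda_Bp_B$ agrees on $\Omega_n$ with an element of $P_s$. The largest $s_B$ in the support contributes a nonzero coefficient at $(s_B-1)e_1$. No other term cancels it, and our choice of $n$ excludes aliasing. So that $s_B$ is at most $s$, and $\lambda$ is concentrated on $A$. This proves the claim.

We also have $\min_{K_t}\|b\|^2\to\gamma$ as $t\to0$.

**The dataset.** Fix a small $t$ and put $K=[1,\infty)\cdot K_t$. If $u\notin K$, the segment $[0,u]$ misses $K_t$. Strict separation then gives an $x$ with
$$\langle x,u\rangle<1<\min_{b\in K_t}\langle x,b\rangle.$$
The resulting open half-spaces $\{\langle x,\cdot\rangle<1\}$ cover the complement of $K$, and countably many of them suffice, say those of $x_1,x_2,\dots$. The datasets $\{(x_i,+1),(-x_i,-1):i\le N\}$ have feasible sets $\mathcal F_N$ decreasing to $K$.

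By (2), the minimizers of $Q_A$ on $\mathcal F_N$ are bounded uniformly in $N$. By lower semicontinuity, their limit points minimize $Q_A$ on $K$. By homogeneity, these limit points lie in $K_t$. The same reasoning applies to the Euclidean norm. Taking $t$ small and then $N$ large proves the lemma. □

### C.4. Proof of Theorem 6

Fix $\xi\in(0,1/4)$, sufficiently small in terms of $\delta$. Below, $o(1)$ tends to zero as $s\to\infty$ with $\xi$ fixed, uniformly in all other parameters, including $L$. Constants in $O(\cdot)$ are absolute.

Let $I_v=\{\omega:|\omega_1|\le\pi v\}$, a set of measure $v$. We will apply Lemma 5 with
$$a_L=e^{-L/2},\qquad b_0=\sqrt e\,\mathbf 1_{I_{1/e}}.$$
These satisfy $\Phi_L(b_0)=a_L$ and $\mathbb Eb_0^2=1$.

**Step 1: a family of kernels.** Let $s'=2u+1$ be the odd number in $\{s-1,s\}$. Put $m'=(s')^d=(1-o(1))m$ and $F=F_{s'}$.

For $v\in[e^{-2},1]$, let $g_v$ be the degree-$u$ Fejér mean of $\operatorname{sign}(\omega_1)\mathbf 1_{I_v}$. It is real, odd, continuous in $v$, and bounded by 1 in absolute value. At distance $h$ from the jumps, it differs from this step function by $O(1/(sh))$. Consequently $\mathbb Eg_v^2=v+o(1)$, and $q_v=g_v^2/\mathbb Eg_v^2$ satisfies
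$$q_v\le\frac{1+o(1)}v,\qquad D_{1/2}(q_v)=\log\frac1v+o(1),\qquad D_1(q_v)=\log\frac1v+o(1).\tag{7}$$

For $\eta\in[0,1]$, define
$$p_{v,\eta}=(1-\eta)q_v+\eta F=\Big|\sqrt\eta\,\phi_{s'}+i\sqrt{1-\eta}\;g_v/(\mathbb Eg_v^2)^{1/2}\Big|^2 .$$
The polynomial inside the modulus has real coefficients supported in $[-u,u]^d$. Hence $p_{v,\eta}\in P_s$, also when $d=2$.

Convexity of $D_1$ gives
$$D_1(p_{v,\eta})\le\log(1/v)+\eta\log m+o(1).\tag{8}$$
Bounding the mixture below by each of its two terms inside the logarithm gives
$$D_1(p_{v,\eta})\ge(1-\eta)D_1(q_v)+\eta D_1(F)-\log2.\tag{9}$$

**Step 2: an admissible path.** Fix $(s,L)$ and put
$$\alpha=\frac{L+1}{L+2},\qquad \eta^*=\frac{1-\xi}{\min\{L+2,\log m\}}.$$
Call $(v,\eta)\in[e^{-2},1]\times[0,\eta^*]$ *admissible* if
$$D_\alpha(p_{v,\eta})<1<D_1(p_{v,\eta}).$$
By (4) with $\lambda=1$, the function $b=a_Lp_{v,\eta}^{(L+1)/2}$ then satisfies $\Phi_{L'}(b)>a_{L'}$ for every $L'\ne L$.

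The closed sets $X=\{D_\alpha\ge1\}$ and $Y=\{D_1\le1\}$ are disjoint. At a common point we would have $D_\alpha=D_1=1$, so $p_{v,\eta}$ would be constant where positive. By continuity it would equal 1 everywhere, giving $D_1=0$.

On the side $v=e^{-2}$, (9) and Lemma 14 give $D_1\ge2-\log2-o(1)>1$. So $Y$ misses this side.

On the side $v=1$ there are two cases. If $\log m\le L+2$, then (8) gives $D_\alpha\le1-\xi+o(1)$. Otherwise $\eta\le(1-\xi)/(L+2)$, and $p_{1,\eta}\ge(1-\eta)q_1$ gives
$$D_\alpha(p_{1,\eta})\le D_\alpha(q_1)+(L+1)\log\frac1{1-\eta}\le o(1)+(L+2)\eta\le1-\xi+o(1).$$
So $X$ misses this side. There is therefore a path of admissible points from $\eta=0$ to $\eta=\eta^*$.

**Step 3: the norms at its ends.** At $\eta=0$, admissibility gives $D_{1/2}(q_v)<1$. By (7), $q_v\le e+o(1)$, so
$$\mathbb Eb^2=e^{-L}\,\mathbb Eq_v^{L+1}\le(1+\xi)^L.\tag{10}$$

At $\eta=\eta^*$, Lemma 14 gives
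$$\mathbb Eb^2\ge e^{-L}(\eta^*)^{L+1}\,\mathbb EF^{L+1}\ge\frac{(\eta^*m'/e)^L}{40(L+2)^2}.\tag{11}$$
Since $\eta^*m'\ge m/(6L)$ and $40(L+2)^2\le360^L$, the right side is at least $(m/(CL))^L$.

If $CL\ge(1+\delta)e\log m$, then $(40(L+2)^2)^{1/L}=1+o(1)$. The right side of (11) is then also at least $\big((1-2\xi)m/(e\log m)\big)^L$. In both cases it is at least the upper limit in (5).

**Step 4: the smallest norm in the hull.** We claim that, for any admissible choices for all the architectures,
$$1-O(\xi)\le\gamma\le1.\tag{12}$$
The upper bound comes from $b_0$. For the lower bound, let $I=I_{\exp(-1+3\xi)}$ and
$$z=\sqrt e\,\mathbf 1_I+\xi|\omega_1|^{-1/4}.$$
This function does not depend on the architecture. It has $\mathbb Ez^2\le1+O(\xi)$ and $\mathbb E[zb_0]\ge1$. By Cauchy–Schwarz, it suffices to show that $\mathbb E[zb]\ge1-\xi$ for every admissible $p=p_{v,\eta}$, where
$$b=e^{-1/2}\,p\,(p/e)^{(L-1)/2}.$$

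Suppose first that $\eta\ge\xi/\log m$. On the cube $\|\omega\|_\infty\le1/s'$ we have $p\ge\eta m'/2\ge e$. Hence $b\ge e^{-1/2}\eta m'/2$ there, while $z\ge\xi(s')^{1/4}$. For large $s$,
$$\mathbb E[zb]\ge\frac{\xi^2(s')^{1/4}}{20\sqrt e\,\log m}\ge1 .$$

Suppose now that $\eta<\xi/\log m$. Then (8) and $D_1(p)>1$ give $v\le\exp(-1+2\xi)$. The complement of $I$ is thus at distance at least $\xi$ from $I_v$, and it lies in $\{|\omega_1|\ge1\}$. On this complement $q_v=o(1)$ and $\eta F=o(1)$, so $\sqrt e\,b\le p=o(1)$ there. Jensen's inequality for the density $p$ gives
$$\mathbb E[\sqrt e\,b]\ge\exp\Big(\tfrac{L-1}2\big(D_1(p)-1\big)\Big)\ge1.$$
Therefore $\mathbb E[zb]\ge\mathbb E[\sqrt e\,b\,\mathbf 1_I]\ge1-o(1)$. This proves (12).

**Step 5: reaching the prescribed table.** Parametrize the path of each $A$ by $t_A\in[0,1]$, and put $G_A(t)=\mathbb Eb_A(t_A)^2/\gamma(t)$. This defines a continuous map on $[0,1]^{\mathcal A}$.

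If $t_A=0$, then (10) and (12) give $G_A\le(1+\delta)^L\le r_A$. If $t_A=1$, then Step 3 and $\gamma\le1$ give $G_A\ge r_A$. By Poincaré–Miranda, $G(t)=r$ for some $t$. All choices at this $t$ are admissible, so Lemma 5 applies. □

### C.5. Proof of Lemma 7

Abbreviate $Q_L=Q_{s,L}(\beta)$. Since $P_s$ is convex, the AM–GM inequality lets us replace the optimal factors in (1) by their average. Thus
$$Q_{L+1}=\mathbb E_n\big[|\hat\beta|^2/p^{L+1}\big]$$
for a single $p=|\hat k|^2\in P_s$, which is positive on the support of $\hat\beta$. In particular,
$$\|\beta\|^2\le(\max p)^{L+1}Q_{L+1}\le(\max p)^{L+1}Q_L.\tag{13}$$

Define an even measure $\mu$ on that support by
$$\int g\,d\mu=Q_{L+1}^{-1}\,\mathbb E_n\big[g\,|\hat\beta|^2/p^{L+2}\big].$$
Differentiating the objective along $(1-t)p+tq$ at $t=0$ shows that
$$\int q\,d\mu\le1=\int p\,d\mu\qquad\text{for all }q\in P_s.\tag{14}$$
Put $H=\int p\log p\,d\mu$.

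**The entropy $H$ bounds the saving from below.** Let $q_1,\dots,q_L$ attain $Q_L$. Jensen's inequality for the probability measure $p\,d\mu$ gives
$$\frac{Q_L}{Q_{L+1}}=\int\Big(p\prod_{l=1}^L\frac p{q_l}\Big)\,p\,d\mu\ge\exp\Big(H-\sum_l\int\log\frac{q_l}p\;p\,d\mu\Big)\ge e^H.\tag{15}$$
The last step uses $\int\log(q_l/p)\,p\,d\mu\le\log\int q_l\,d\mu\le0$.

**The entropy $H$ bounds the peak of $p$.** The $s\times s$ matrix $T_{jj'}=\int e^{i(j-j')\omega}d\mu$ is real and symmetric. By (14), $T\preceq I$ and $k^\top Tk=1$. Hence $Tk=k$, that is, $k_j=\int e^{ij\omega}\hat k(\omega)\,d\mu$.

Put $\Delta_\theta(\omega)=\big|\sum_{j=0}^{s-1}e^{ij(\omega-\theta)}\big|$. The last identity, and $T\preceq I$ applied to a complex vector, give
$$\sqrt{p(\theta)}\le\int\sqrt p\,\Delta_\theta\,d\mu,\qquad \int\Delta_\theta^2\,d\mu\le s\qquad\text{for all }\theta.\tag{16}$$
Since $\Delta_\theta\ge2s/\pi$ within distance $\pi/s$ of $\theta$, every arc of length $2\pi/s$ has $\mu$-measure at most $\pi^2/(4s)$. Summing the bound $\Delta_\theta\le\min\{s,\pi/\operatorname{dist}(\omega,\theta)\}$ over such arcs yields
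$$\int\Delta_\theta\,d\mu=O(\log s).$$

Taking $q=1$ in (14) shows that $\mu$ has mass at most 1. Also $p\log p-p+1\ge0$ pointwise. With $U=s/\log^4s$ and $s$ large, it follows that
$$H\ge\int(p\log p-p+1)\,d\mu\ge(\log U-1)\int_{p>U}p\,d\mu .$$
Split the first integral in (16) at $p=U$, and apply Cauchy–Schwarz on $\{p>U\}$:
$$\sqrt{\max p}\le\sqrt{\frac{sH}{\log U-1}}+O(\sqrt U\log s)=\sqrt{\frac s{\log s}}\,\Big((1+o(1))\sqrt H+o(1)\Big).$$
The error terms depend only on $s$. Hence $\max p\le(1+\xi)\frac s{\log s}(H+\xi)$ for large $s$. Combining this with (13) and (15) proves the lemma. □

### C.6. Proof of Theorem 8

Let $c_L=\min_{\mathcal F}Q_{s,L}$ and $y_L=\log(c_0/c_L)$. By (2), $0\le y_{L+1}-y_L\le\log s$, and $y_0=0$.

Apply Lemma 7 to $\beta=\beta_{s,L}$, for which $Q_{s,L}(\beta)=c_L$ and $Q_{s,L+1}(\beta)\ge c_{L+1}$. This gives
$$\rho(s,L)^{1/(L+1)}\le(1+\xi)\frac s{\log s}\,(y_{L+1}-y_L+\xi)\,e^{-y_L/(L+1)}.$$
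Since $ue^{-u}\le1/e$, we have
$$\frac{e^{-y_L/(L+1)}}{L+1}\le\min\Big\{1,\frac1{ey_L}\Big\}.$$
For $y\in[y_L,y_{L+1}]$ we have $y_L\ge y-\log s$. Also $y_{M+1}\le(M+1)\log s$. Therefore
$$\sum_{L=1}^M(y_{L+1}-y_L)\min\Big\{1,\frac1{ey_L}\Big\}\le1+\log s+\int_{1+\log s}^{(M+1)\log s}\frac{dy}{e(y-\log s)}=1+\log s+\frac{\log(M\log s)}e .$$
The additive terms $\xi$ contribute at most $\xi(1+\log M)$. So the left side of (6) is at most
$$(1+\xi)\frac s{\log s}\Big[\Big(\frac1e+\xi\Big)\log M+(1+o(1))\log s\Big].$$
Taking $\xi$ small and then $s$ large gives (6). □

### C.7. Proof of Proposition 10

Apply Lemma 5 with $a_L=1$ and $b_0=1$. There is only one depth, so (3) holds. Jensen's inequality gives $\mathbb Eb_A\ge1$, and hence $\gamma=1$.

The set $P_s$ is connected and contains both 1 and $F_s$. So $\mathbb Eb_A^2=\mathbb Ep_A^{L+1}$ takes every value in the stated range. The lower estimate on $\mathbb EF_s^{L+1}$ is Lemma 14. Parseval's identity gives
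$$\mathbb EF_s^2=\Big(\sum_{|j|<s}(1-|j|/s)^2\Big)^d=\Big(\frac{2s^2+1}{3s}\Big)^d.$$

For a single architecture, use the variant with $\mathbb E_s$. On $\Omega_s$ we have $F_s=m\mathbf 1_{\{0\}}$, so $\mathbb E_sF_s^{L+1}=m^L$. □

### C.8. Proof of Proposition 11

We use the variant of Lemma 5 on the nine points of $\Omega_3$. Every even $p\ge0$ of mean 1 on this grid is the restriction of an element of $P_3$, as one sees by taking $\hat k=\sqrt p$.

Let $X$ equal $X_0$ at the origin, $X_1$ at the four other points on the axes, and $X_2$ at the remaining four points. For $X_2\in[0,e^{-2}]$, choose $X_0\ge X_1\ge0$ so that
$$\sum_{\Omega_3}X=5,\qquad\sum_{\Omega_3}X\log X=0.$$
Under the first constraint, the second sum is strictly increasing in $X_0$. It is nonpositive when $X_0=X_1$ and positive when $X_1=0$. So the solution exists, is unique, and is continuous in $X_2$.

At $X_2=0$ we have $X_0=X_1=1$. At $X_2=e^{-2}$ we have $X_0>5/2$, because the trial value $X_0=5/2$ makes the second sum less than $2.30-1.39-1.08<0$.

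Let $I$ be the set of five points on the axes. Choose $X_2>0$ separately for each depth, and put
$$p=\tfrac95X,\qquad a_L=(5/9)^{L/2},\qquad b_{3,L}=\sqrt{9/5}\,X^{(L+1)/2},\qquad b_0=\sqrt{9/5}\,\mathbf 1_I.$$
Then $D_1(p)=\log(9/5)$, and $p$ is not constant where positive. So (4), with $\lambda=\log(9/5)$, gives the strict inequalities in (3). Also $\Phi_L(b_0)=a_L$ and $\mathbb E_3b_0^2=1$.

For $L\ge2$, the inequality $e^u\ge1+u$ and the bound $X_2\le e^{-2}$ give
$$\mathbb E_3[b_0b_{3,L}]\ge\frac15\sum_IX\Big(1+\frac{L-1}2\log X\Big)=1+\frac{4X_2}5\Big(\frac{L-1}2\log\frac1{X_2}-1\Big)\ge1.$$
Hence $\gamma=1$.

Finally, $\mathbb E_3b_{3,L}^2=\frac15\sum X^{L+1}$ tends to 1 as $X_2\to0$ and exceeds $\frac12(5/2)^L$ at $X_2=e^{-2}$. Continuity gives all values in the range other than 1, and closedness of the attainable tables gives 1. □

### C.9. Proof of Proposition 12

Write $f=w^\top Xk$, where $X_{ij}=x_{i+j}$. Then
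$$(X^\top X)_{jj'}=(n/\ell)^d\big(\mathbf 1[j\equiv j'\bmod\ell]+2\xi+\xi^2\ell^d\big).$$
All entries are positive, so by Perron's theorem the top eigenvalue $\sigma^2$ is simple. Let $k^*$ be its positive unit eigenvector.

Gradient flow is $\dot w=e^{-f}Xk$, $\dot k=e^{-f}X^\top w$. In the time variable $u=\int e^{-f}dt$, this is a symmetric linear system. Its top eigenvalue $\sigma$ is simple, with eigenvector $(Xk^*/\sigma,k^*)$. Moreover $u\to\infty$, since otherwise the parameters would stay bounded and $e^{-f}$ would be bounded below.

Outside a hyperplane of initializations, the parameters therefore align with this eigenvector, up to sign. The limiting predictor satisfies $\hat\beta\propto|\hat k^*|^2\hat x$. It is the maximum-margin predictor, because the same pair maximizes $w^\top Xk$ over unit vectors. Its loss is
$$\rho=\frac{\|x\|^2\|\beta\|^2}{\langle x,\beta\rangle^2}.$$
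The transform $\hat x$ is supported on $\Omega_\ell$, and it tends to a constant there as $\xi\to0$.

If $\ell$ divides $s$, all rows of $X^\top X$ have the same sum, so $k^*$ is constant. Then $\hat k^*$ vanishes on $\Omega_\ell\setminus\{0\}$, and $\rho\to|\Omega_\ell|=\ell^d$.

If $s\equiv1\pmod\ell$, then at $\xi=0$ the matrix is a multiple of a direct sum of all-ones blocks, indexed by residue classes. The class of 0 is strictly the largest, so $k^*$ tends to its normalized indicator. The transform of this indicator is constant on $\Omega_\ell$. Hence $\beta$ aligns with $x$, and $\rho\to1$. □
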